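# Pareto Fronts of Convex Multiobjective GSIPs: Sharp Dimension Thresholds and Sharp Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Pareto fronts (sets of weakly efficient values) of generalized semi-infinite programs with nondifferentiable convex data, $p\ge2$ objectives and $n$ variables. For feasible problems with compact level sets, the fronts are exactly the nonempty closed weak antichains with bounded lower sections, and all of these occur if and only if $n\ge 2p$. If the Cottle data qualification also holds at every weakly efficient solution, the fronts are exactly those among these sets that satisfy a trade-off condition, and all of them occur if and only if $n\ge 3p-1$. Without any qualification or level-compactness assumption, the front is $C^2$-rectifiable when $n\le p$ and $C^{1,1/3}$-rectifiable when $n=p+1$. The exponent $1/3$ is optimal, even under the Cottle data qualification. For $n\ge p+2$, no modulus of continuity can replace it.

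**Keywords:** Multiobjective optimization, Generalized semi-infinite optimization, Pareto front, Cottle data qualification, Marginal function.

**2020 Mathematics Subject Classification:** 90C29; 90C34; 26B25; 49J52.

## 1 Introduction

A *multiobjective generalized semi-infinite program* (MGSIP) minimizes several objectives under infinitely many inequalities whose index set moves with the decision variable. We study the class considered by Kanzi and Niknam [10]:

$$(P):\qquad \min_{x\in S}\ f(x):=\big(f_1(x),\dots,f_p(x)\big),$$

with feasible set and index set

$$S:=\{x\in\mathbb R^n\mid g(x,y)\ge0,\ \forall y\in Y(x)\},\qquad Y(x):=\{y\in\mathbb R^m\mid h_t(x,y)\le0,\ \forall t\in T\}.$$

Throughout, $p\ge2$, the functions $f_i,g,h_t$ are finite and convex, $T$ is finite, and $Y(\cdot)$ is locally bounded around each feasible point.

A point $x\in S$ is *weakly efficient* if no $x'\in S$ satisfies $f_i(x')<f_i(x)$ for all $i$. We denote the set of these points by $W$ and call $\mathcal F:=f(W)$ the *front* of $(P)$.

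First-order conditions for MGSIPs were obtained in [21] for smooth data and in [9] for convex data; see [20] for the scalar theory. In [10], a Cottle constraint qualification (CCQ) and a Cottle data qualification (CDQ) are introduced and used to derive Karush–Kuhn–Tucker conditions. The multipliers of the objectives in such conditions are commonly read as trade-off rates, that is, as normals to the front.

For an ordinary convex program, the front lies on a convex hypersurface, so these rates are differentiable almost everywhere. In $(P)$, however, it is the *complement* of $S$ that is convex. This leads to a question that seems not to have been asked:

*Which sets are fronts of $(P)$, how does the answer depend on the number of variables, and what does CDQ change?*

We prove the following. The terms are defined in Sections 2 and 5.

- The fronts of level-compact problems are exactly the *admissible* sets. Every admissible set occurs with $n$ variables if and only if $n\ge2p$ (Theorem 4.3).
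- The fronts of level-compact problems satisfying CDQ on $W$ are exactly the admissible sets satisfying a *trade-off condition*. Every such set occurs with $n$ variables if and only if $n\ge3p-1$. With differentiable objectives, no number of variables suffices for all of them (Theorem 4.4).
- The front of any problem $(P)$ is $C^2$-rectifiable if $n\le p$, and $C^{1,1/3}$-rectifiable if $n=p+1$ (Theorem 5.2). The exponent is optimal, and for $n\ge p+2$ there is no such result for any modulus of continuity (Examples 5.4 and 5.5).

The last statement rests on a result of independent interest. If a function that is jointly a difference of convex functions (DC) is minimized over one scalar variable in a compact interval, then the marginal function agrees almost everywhere with countably many $C^{1,1/3}$ functions (Lemma 5.1).

The closest earlier results known to us are of three kinds. Smale [18] initiated the study of Pareto sets of generic smooth maps, and Barbet *et al.* [3] proved Sard theorems with applications to Pareto and semi-infinite optimization. Engel *et al.* [6] bounded the Hausdorff measure of weak antichains. Finally, an envelope of a continuum of DC functions need not be DC [14], although certain value functions are [13]. These works do not address the number of variables needed to realize a front, or the regularity that a DC marginal function retains.

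Two of our tools adapt known methods. The nested-cube construction in Lemma 4.2 follows Whitney [23] and Kaufman [11]. The auxiliary Lemma 2.4 combines Minty's parametrization [12] with the density argument of Bates [4]; related Sard theorems are in [7, 15, 16].

Section 2 collects the definitions and tools. Section 3 gives necessary conditions on the front and on the number of variables, and Section 4 shows that they are sufficient. Section 5 treats regularity.

## 2 Preliminaries

We use standard convex analysis [17]. Let $I:=\{1,\dots,p\}$, let $e_k$ be the unit vectors of $\mathbb R^p$, and let $\mathbf 1:=\sum_ke_k$. The relations $\le$ and $<$ between vectors hold in every component. The $s$-dimensional Hausdorff measure is denoted by $\mathcal H^s$.

For $x\in S$, put $Y_0(x):=\{y\in Y(x)\mid g(x,y)=0\}$ and $T_0(x,y):=\{t\in T\mid h_t(x,y)=0\}$. As in [10], $\Omega(x)$ is the union of the sets

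$$\alpha\,\partial_xg(x,y)+\sum_{t\in T_0(x,y)}\beta_t\,\partial_xh_t(x,y)$$

over all $y\in Y_0(x)$ and all $\alpha,\beta_t\ge0$ such that $\alpha+\sum_t\beta_t=1$ and $0\in\alpha\,\partial_yg(x,y)+\sum_t\beta_t\,\partial_yh_t(x,y)$.

**Definition 2.1** ([10]). Let $x\in S$.

- CCQ holds at $x$ if some $u$ satisfies $\langle\zeta,u\rangle>0$ for all $\zeta\in\Omega(x)$.
- CDQ holds at $x$ if, for each $k\in I$, some such $u$ also satisfies $f_i'(x;u)<0$ for all $i\ne k$.

The results of [10] also assume the *perfect property* (PP). It requires that $\partial\varphi(x)\subseteq conv\,\Omega(x)$ for the marginal function $\varphi(x):=\inf_{y\in Y(x)}g(x,y)$, and that $\partial_xg(x,\cdot)$ and $\partial_xh_t(x,\cdot)$ be upper semicontinuous. We never assume PP, but all the problems that we construct satisfy it on $W$.

**Definition 2.2.** Problem $(P)$ is *level-compact* if $S\neq\emptyset$ and $\{x\in S\mid f(x)\le z\}$ is compact for every $z\in\mathbb R^p$. A set $E\subseteq\mathbb R^p$

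- is a *weak antichain* if it contains no points $z<z'$;
- is *admissible* if it is a nonempty closed weak antichain and each lower section $E\cap(z-\mathbb R^p_+)$ is bounded;
- satisfies the *trade-off condition* if, for each compact $Z\subseteq E$, there is $\kappa>0$ such that
$$z+t(e_k-\kappa\mathbf 1)\in E+\mathbb R^p_+\qquad\text{for all } z\in Z,\ k\in I,\ t\in[0,\kappa].\tag{1}$$

Condition (1) says that giving up a little of any one objective improves all the others at a definite rate. It persists when $\kappa$ is decreased.

Let $H:=\mathbf 1^\perp$, and let $\Pi$ be the orthogonal projection onto $H$. For $r\in H$, put $\mu(r):=\max_i(-r_i)$. The vector $r+\mu(r)\mathbf 1$ is nonnegative, and its entries sum to $p\mu(r)$. Hence

$$|r|/p\le\mu(r)\le|r|,\qquad r+\mu(r)\mathbf 1\ge\mu(r)e_k\quad\text{for some }k\in I.\tag{2}$$

The *graph* of a function $v$ on a subset of $H$ is the set of points $r+v(r)\mathbf 1$. Every weak antichain is the graph of a $1$-Lipschitz function. So a subset of it is $\mathcal H^{p-1}$-null exactly when its image under $\Pi$ is Lebesgue null.

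Conversely, if $v:H\to\mathbb R_+$ is $\frac1{2p}$-Lipschitz, then $|v(r+r')-v(r)|\le\mu(r')/2$. Its graph is therefore admissible, and it satisfies (1) with $\kappa=\frac1{2p}$, because $\mu(e_k-\mathbf 1/p)=1/p$.

A map is *locally DC* if its components are locally differences of convex functions. A *DC hypersurface* is the graph of a locally DC function in some orthogonal coordinates.

**Theorem 2.3.** *For maps between open subsets of Euclidean spaces, the following hold.*

- *Compositions of locally DC maps are locally DC ([8, 22]).*
- *A bi-Lipschitz, locally DC bijection has a locally DC inverse ([22]).*
- *A locally DC map is strictly differentiable outside countably many DC hypersurfaces ([24]; [16, Lemma 2.14]).*
- *Outside a null set, a locally DC map agrees at each point with one of countably many $C^2$ maps ([1]).*

**Lemma 2.4.** *Let $\theta_1,\dots,\theta_l:\mathbb R^d\to\mathbb R$ be convex, and let $K\subseteq\mathbb R^d$ be closed and convex, with indicator function $\iota_K$. Let $\Psi$ have components $\Psi_j=\sum_ia_{ji}\theta_i$. Put $\Theta:=\sum_i\theta_i+\iota_K$, and let $L(x)$ be the linear space parallel to the affine hull of $\partial\Theta(x)$. Suppose that every point $x$ of a set $Z\subseteq K$ satisfies*

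$$\dim L(x)\ge c,\qquad \sum_ia_{ji}\,\partial\theta_i(x)\subseteq L(x)\quad\text{for all }j.$$

*Then $\mathcal H^s(\Psi(Z))=0$ whenever $s>0$ and $2s\ge d-c$.*

*Proof.* Let $J:=(\mathrm{id}+\partial\Theta)^{-1}$, and let $x\in Z$. The relative interior of $x+\partial\Theta(x)$ meets one of the countably many affine spaces $A$ obtained by fixing $c$ coordinates at rational values. Let $w$ be a common point. Then $J(w)=x$, and

$$\xi:=w-x=\sum_i\xi_i+\zeta,\qquad \xi_i\in\partial\theta_i(x),\quad\zeta\in N_K(x).$$

For any $w'$, put $x':=J(w')$ and $\xi':=w'-x'\in\partial\Theta(x')$. Then

$$0\le\Theta(x')-\Theta(x)-\langle\xi,x'-x\rangle\le\langle\xi'-\xi,x'-x\rangle\le|w'-w|^2.$$

It follows that $0\le\theta_i(x')-\theta_i(x)-\langle\xi_i,x'-x\rangle\le|w'-w|^2$ for each $i$. Moreover, $\xi\pm b\in\partial\Theta(x)$ for all small $b\in L(x)$, so $|\langle b,x'-x\rangle|\le|w'-w|^2$ for such $b$. The hypothesis now gives an integer $M$ such that $G:=\Psi\circ J$ satisfies

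$$|G(w')-G(w)|\le M|w'-w|^2\qquad\text{for all }w'\in A.$$

Fix $A$ and $M$, and let $X$ be the closed set of all $w\in A$ with this property. We may assume $d':=\dim A=d-c\ge1$. It suffices to show that $\mathcal H^{d'/2}(G(X))=0$.

Suppose that $|G(w')-G(w)|\le\varepsilon|w'-w|^2$ for all sufficiently close pairs in a set $X'\subseteq X$. Covering $X'$ by small cubes shows that $\mathcal H^{d'/2}(G(X'))$ is at most a dimensional constant times $\varepsilon^{d'/2}$ times the outer measure of $X'$. In particular, null subsets of $X$ have null images.

Now let $w$ be a density point of $X$, and let $\nu\in\mathbb N$. Any $w'\in X$ close enough to $w$ can be joined to $w$ by $\nu$ steps in $X$, each of length at most $3|w'-w|/\nu$. Thus the inequality holds with $\varepsilon=9M/\nu$. The density points in a bounded set form an increasing union of sets on which "close enough" is uniform. Apply the covering estimate to these sets, and let $\nu\to\infty$. ■

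The hypothesis holds with $K=\mathbb R^d$ and $c=0$ at every point where $D\Psi(x)=0$. Indeed, $\theta_i'(x;u)=\langle\xi_i,u\rangle$ whenever $u\perp L(x)$ and $\xi_i\in\partial\theta_i(x)$. By localization, this case applies to all locally DC maps.

## 3 Necessary Conditions

The set $C:=\mathbb R^n\setminus S$ is convex, because it is the projection of $\{(x,y)\mid g<0,\ h_t\le0\ \forall t\in T\}$. Put $K:=\overline C$. Let $N(x)$ be the normal cone of $K$ at $x$ if $x\in K$, and let $N(x):=\{0\}$ otherwise. The map $N$ has closed graph. If $x\in S\cap K$, then $x\in\partial K$, and so $N(x)\ne\{0\}$.

**Lemma 3.1.** *Let $x\in S$.*

(i) *Suppose that $\lambda\ge0$ and that $x$ is a local minimizer of $\langle\lambda,f\rangle$ on $S$. If $x\notin K$, then $0\in\sum_i\lambda_i\partial f_i(x)$. If $x\in K$, then $\sum_i\lambda_i\partial f_i(x)$ meets $\mathbb R_+\zeta$ for every nonzero $\zeta\in N(x)$.*

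(ii) *If CDQ holds at $x$, there are vectors $u_1,\dots,u_p$ such that*

$$f_i'(x;u_k)<0\ \ (i\ne k),\qquad\langle\zeta,u_k\rangle>0\ \ \big(\zeta\in N(x)\setminus\{0\}\big).\tag{3}$$

*Proof.* (i) The first case is clear. In the second, the open half-space $\{x'\mid\langle\zeta,x'-x\rangle>0\}$ lies in $S$. So $x$ minimizes the convex function $\langle\lambda,f\rangle$ on the closure of this half-space.

(ii) We may assume $x\in K$. Choose $x^j\to x$ and $y^j\in Y(x^j)$ with $g(x^j,y^j)<0$. By local boundedness, $(y^j)$ has a cluster point $y$, and $y\in Y_0(x)$.

Let $\sigma:=\max\{g,\ h_t\ (t\in T)\}$, so that $\sigma(x,y)=0$. The components of a subgradient are partial subgradients. By the maximum rule, $(a,0)\in\partial\sigma(x,y)$ therefore implies $a\in\Omega(x)$. Since CDQ gives $0\notin\Omega(x)$, we have $0\notin\partial\sigma(x,y)$. Hence the normal cone of $\{\sigma\le0\}$ at $(x,y)$ is $\mathbb R_+\partial\sigma(x,y)$.

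The set $\{\sigma\le0\}$ projects into $K$, as one sees by joining any of its points to $(x^1,y^1)$. Thus $(\zeta,0)$ belongs to this normal cone for every $\zeta\in N(x)$. Each nonzero $\zeta\in N(x)$ is therefore a positive multiple of an element of $\Omega(x)$, and (3) follows from CDQ. ■

**Theorem 3.2 (Necessary Conditions on the Front).** *The front of a level-compact problem is admissible. If CDQ holds on $W$, it also satisfies the trade-off condition.*

*Proof.* Minimizing $\sum_if_i$ over a nonempty level set gives a weakly efficient solution. Hence $\mathcal F\ne\emptyset$ and $f(S)\subseteq\mathcal F+\mathbb R^p_+$. By definition, $\mathcal F$ is a weak antichain. Compactness of the level sets shows that it is closed and has bounded lower sections.

Assume CDQ, and fix $x\in W$ and $k\in I$. We claim that $x'+tu_k\in S$ for all $x'\in S$ near $x$ and all small $t\ge0$. This is clear if $x\notin K$. If $x\in K$, then (3) and the separation theorem give $\tau>0$ with $x-\tau u_k\in\operatorname{int}C$. So $x'-\tau u_k\in C$ for $x'$ near $x$. Since $C$ is convex and $x'\notin C$, the claim follows.

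By (3), continuity and convexity, there are $a,b,t_0>0$ such that

$$f(x'+tu_k)\le f(x')+t\big((a+b)e_k-a\mathbf 1\big)$$

for $x'$ near $x$ and $t\in[0,t_0]$. This gives (1) at the values of all $x'\in W$ near $x$. For compact $Z\subseteq\mathcal F$, the set $S\cap f^{-1}(Z)\subseteq W$ is compact, so one $\kappa$ serves for all of $Z$. ■

We now define a front that needs many variables. Take a compact nowhere dense set $A_0\subset H$ of positive measure. For each $j$, add a finite subset of $H\setminus A_0$ at Hausdorff distance less than $1/j$ from $A_0$. The resulting set $A$ is compact, has positive measure, and is the closure of its isolated points. Put

$$\Gamma:=\Big\{r+\tfrac1{2p}\operatorname{dist}(r,A)\,\mathbf 1\ \Big|\ r\in H\Big\}.$$

By Section 2, $\Gamma$ is admissible and satisfies the trade-off condition.

**Theorem 3.3 (Necessary Number of Variables).** *If a level-compact problem has front $\Gamma$, then $n\ge2p$. If CDQ also holds on $W$, then $n\ge3p-1$ and at least one objective is nondifferentiable.*

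*Proof.* The vectors $\lambda^k:=\frac1p\mathbf 1+\frac1{2p}(e_k-\frac1p\mathbf 1)$, $k\in I$, are positive and form a basis of $\mathbb R^p$. Let $D$ be the set of $x\in W$ such that

$$N(x)\cap\sum_i\lambda^k_i\,\partial f_i(x)\ne\emptyset\qquad\text{for all }k\in I.\tag{4}$$

Let $a$ be an isolated point of $A$, and let $x\in W$ satisfy $f(x)=a$. No feasible value lies below $\Gamma$. So every $r+t\mathbf 1\in f(S)$ near $a$ satisfies $t\ge|r-a|/(2p)$, and hence

$$\langle\lambda^k,r+t\mathbf 1-a\rangle\ge t-\frac{|r-a|}{2p}\ge0.$$

Thus $x$ locally minimizes each $\langle\lambda^k,f\rangle$ on $S$, and $x\in D$ by Lemma 3.1(i). Condition (4) is preserved under limits. By level-compactness, $A\subseteq f(D)$, and so

$$\mathcal H^{p-1}(f(D))>0.\tag{5}$$

The points of $D$ at which all $p$ sums in (4) contain $0$ minimize every $\langle\lambda^k,f\rangle$ on $\mathbb R^n$. They therefore share a single value of $f$. Let $Z$ be the rest of $D$.

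Each $x\in Z$ lies in $K$, and there are $k_0\in I$ and $\xi_i\in\partial f_i(x)$ such that

$$\zeta:=\sum_i\lambda_i^{k_0}\xi_i\in N(x)\setminus\{0\}.$$

We apply Lemma 2.4 with $\theta_i=f_i$ and $\Psi=f$. The space $L(x)$ contains $N(x)$ and all differences of elements of each $\partial f_i(x)$. By (4), $\sum_i\lambda_i^k\xi_i\in L(x)$ for every $k$. Since the $\lambda^k$ form a basis, $\partial f_i(x)\subseteq L(x)$ for all $i$. Also $\dim L(x)\ge1$. If $n\le2p-1$, the lemma with $c=1$ and $s=p-1$ contradicts (5).

Assume now CDQ. By (3), the matrix with entries $\lambda_i^{k_0}\langle\xi_i,u_k\rangle$ has negative off-diagonal entries and positive column sums $\langle\zeta,u_k\rangle$. It is strictly diagonally dominant, hence nonsingular. So $\xi_1,\dots,\xi_p$ are linearly independent, and $\dim L(x)\ge p$. If $n\le3p-2$, the lemma with $c=p$ contradicts (5).

Finally, suppose that all $f_i$ are differentiable, and take $x\in W$ with $f(x)$ an isolated point of $A$. We use Lemma 3.1(i) for the basis $(\lambda^k)$. If $x\notin K$, all $\nabla f_i(x)$ vanish, contrary to (3). If $x\in K$, fix a nonzero $\zeta\in N(x)$. Then $\nabla f_i(x)=c_i\zeta$ with $\sum_i\lambda_i^1c_i\ge0$, whereas (3) gives $c_i<0$ for all $i$. ■

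## 4 Sufficient Conditions

A function is *locally weakly convex* if, on each ball, it becomes convex after adding a multiple of $|\cdot|^2$. Finite maxima of $C^2$ functions have this property. We say that a continuous map $\Phi:\mathbb R^d\to\mathbb R^p$ *generates* a weak antichain $E$ if all the sets $\{\Phi\le z\}$ are bounded and

$$E\subseteq\Phi(\mathbb R^d)\subseteq E\cup(E+\mathbb R^p_{++}).$$

**Lemma 4.1.** *Suppose that $\Phi:\mathbb R^d\to\mathbb R^p$ has locally weakly convex components and generates $E$. For every $n\ge d+1$, the set $E$ is the front of a level-compact problem in $n$ variables satisfying CCQ and PP on $W$. Its data are $C^2$ if $\Phi$ is $C^2$. It satisfies CDQ on $W$ provided that*

$$\text{for all }w\in\Phi^{-1}(E)\text{ and }k\in I,\text{ some }u\text{ satisfies }\Phi_i'(w;u)<0\ \ (i\ne k).\tag{6}$$

*Proof.* Replacing $\Phi(w)$ by $\Phi(w)+|w'|^2\mathbf 1$, with new variables $w'$, we may assume $n=d+1$. Let $\theta(w):=\psi(|w|^2)$, where $\psi$ is smooth, convex and increasing. If $\psi'$ is large enough and grows fast enough, every $\Phi_i+\theta$ is convex. For $x=(w,s)$ and $y\in\mathbb R$, put

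$$\varphi(x):=s+\theta(w),\qquad f_i(x):=\Phi_i(w)+\varphi(x),\qquad g(x,y):=\varphi(x)+y^2,\qquad h_1(x,y):=y^2-1.$$

These functions are convex, $\varphi$ is the marginal function, and $S=\{\varphi\ge0\}$. The problem is level-compact, and $f(S)=\Phi(\mathbb R^d)+\mathbb R_+\mathbf 1$. Hence

$$W=\{(w,s)\mid\varphi(w,s)=0,\ \Phi(w)\in E\},\qquad\mathcal F=E.$$

On $W$ we have $\Omega(x)=\{\nabla\varphi(x)\}$ with $\nabla\varphi(x)\neq0$, which gives CCQ and PP. Given $u$ as in (6), choose the $s$-component of the direction so that the derivative of $\varphi$ is positive and small. This gives CDQ. ■

**Lemma 4.2.** *Every admissible set $E\subseteq\mathbb R^p$ is generated by a $C^2$ map $\Phi:\mathbb R^{2p-1}\to\mathbb R^p$.*

*Proof.* Put $d:=2p-1$, $\nu:=p\,32^{p-1}$ and $b:=32\nu^2$. A *cell of level $j\ge0$* is a half-open cube of the grid $b^{-j}\mathbb Z^p$ that meets $E$. The upper corner $z_Q$ of a cell $Q$ lies in $E+\mathbb R^p_{++}$. If $\hat Q$ is the parent of $Q$, then $z_Q\le z_{\hat Q}$.

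Two cells of the same level cannot differ by a multiple of $\mathbf 1$, since $E$ is a weak antichain. So a cell has at most

$$b^p-(b-1)^p\le p\,b^{p-1}=\nu^d$$

children.

To each cell $Q$ of level $j$ we assign a closed cube $R_Q\subset\mathbb R^d$ of side $(4\nu)^{-j}$. The cells $Q_1,Q_2,\dots$ of level $0$ receive unit cubes centered at $(4,0,\dots,0),(8,0,\dots,0),\dots$. Having chosen $R_Q$, divide it into $\nu^d$ equal cubes, and center the cubes of the children of $Q$ at distinct centers of these. The concentric doubles $2R_Q$ of each level are disjoint, and $2R_Q\subset R_{\hat Q}$.

Let $\chi_Q$ be rescaled copies of one smooth function with values in $[0,1]$, equal to $1$ on $R_Q$ and supported in $2R_Q$. Choose a smooth coercive function $\beta$ with $\beta\mathbf 1\ge z_{Q_1}$ everywhere and $\beta\mathbf 1\ge z_{Q_l}$ on each $2R_{Q_l}$. Define

$$\Phi:=\beta\mathbf 1+\sum_l\chi_{Q_l}\,(z_{Q_l}-\beta\mathbf 1)+\sum_{j\ge1}\ \sum_{Q\text{ of level }j}\chi_Q\,(z_Q-z_{\hat Q}).$$

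The terms of level $j$ have disjoint supports and $C^2$ norms $O\big(b^{-j}(4\nu)^{2j}\big)=O(2^{-j})$. So $\Phi$ is $C^2$.

For a given $w$, the cells with $w\in2R_Q$ form a chain. If the chain is empty, then $\Phi(w)\ge z_{Q_1}$. If it ends with $Q$, then $\Phi(w)\ge z_Q$. If it is infinite, then $\Phi(w)=\lim z_Q\in E$, and every point of $E$ arises in this way.

Finally, let $\Phi(w)\le z$. Either $\beta(w)\mathbf 1\le z$, or $w\in2R_{Q_l}$ with $z_{Q_l}\le z+\mathbf 1$. Only finitely many $l$ satisfy the latter inequality, because $E$ has bounded lower sections. Hence $\{\Phi\le z\}$ is bounded. ■

**Theorem 4.3 (Fronts of Level-Compact Problems).** *A subset of $\mathbb R^p$ is the front of a level-compact problem if and only if it is admissible. Every admissible set is the front of such a problem in $n$ variables if and only if $n\ge2p$. In that case, the problem can be chosen with $C^2$ data, and with CCQ and PP on $W$.*

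*Proof.* Necessity follows from Theorems 3.2 and 3.3. Sufficiency follows from Lemmas 4.1 and 4.2. ■

Under CDQ, exactly $p-1$ further variables are needed in the worst case.

**Theorem 4.4 (Fronts Under CDQ).** *A subset of $\mathbb R^p$ is the front of a level-compact problem satisfying CDQ on $W$ if and only if it is admissible and satisfies the trade-off condition. Every such set is the front of such a problem in $n$ variables if and only if $n\ge3p-1$, and then PP can be required on $W$ as well. If the objectives must be differentiable, no $n$ suffices for all such sets.*

*Proof.* By Theorems 3.2 and 3.3, only the construction remains. Let $E$ be admissible and satisfy (1), and take $\Phi$ from Lemma 4.2.

As $w$ ranges over a ball, the points $z\in E$ with $z\le\Phi(w)$ stay in a compact subset of $E$, and each $w$ has at least one such point. Hence there is a smooth function $\kappa:\mathbb R^{2p-1}\to(0,\frac12]$ such that

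$$\Phi(w)+t\big(e_k-\kappa(w)\mathbf 1\big)\in E+\mathbb R^p_+\qquad\text{for all }k\in I,\ t\in[0,\kappa(w)].$$

For $r\in H$, define

$$\tilde\Phi(w,r):=\Phi(w)+r+\max\Big\{\Big(1-\frac{\kappa(w)}2\Big)\mu(r),\ 3\mu(r)-2\kappa(w)\Big\}\mathbf 1.$$

Its components are finite maxima of $C^2$ functions of $3p-2$ variables, and $\tilde\Phi(w,0)=\Phi(w)$.

Let $r\ne0$. If $\mu(r)\le\kappa(w)$, then (2) gives

$$\tilde\Phi(w,r)>\Phi(w)+\mu(r)\big(e_k-\kappa(w)\mathbf 1\big)$$

for some $k$. If $\mu(r)>\kappa(w)$, then $\tilde\Phi(w,r)>\Phi(w)$. In both cases $\tilde\Phi(w,r)\in E+\mathbb R^p_{++}$, a set disjoint from $E$. Moreover, $\tilde\Phi(w,r)\ge\Phi(w)+(2\mu(r)-1)\mathbf 1$, so the sets $\{\tilde\Phi\le z\}$ are bounded. Thus $\tilde\Phi$ generates $E$.

At $(w,0)$, the derivative of $\tilde\Phi_i$ in the direction $(0,e_k-\mathbf 1/p)$ equals $-\kappa(w)/(2p)<0$ for $i\ne k$. So (6) holds, and Lemma 4.1 applies. ■

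The problems constructed above have a fixed index interval, whereas the lower bounds allow any moving index set. The two thresholds are therefore the same for convex objectives under a single smooth reverse convex constraint.

## 5 Regularity of the Front

A *modulus* is a nondecreasing function $\omega$ with $\omega(0+)=0$. A $C^1$ function is of class $C^{1,\omega}$ if its gradient has a multiple of $\omega$ as a modulus of continuity. We write $C^{1,\alpha}$ when $\omega(h)=h^\alpha$.

In the spirit of [2], a front is *$C^{1,\omega}$-rectifiable* if it is covered, up to an $\mathcal H^{p-1}$-null set, by the graphs of countably many $C^{1,\omega}$ functions on balls of $H$. We define $C^2$-rectifiability in the same way.

The next lemma is the main step. Its proof counts the local minima of a marginal function by the area formula.

**Lemma 5.1.** *Let $G=\theta_1-\theta_2$, where $\theta_1,\theta_2:\mathbb R^q\times\mathbb R\to\mathbb R$ are convex and Lipschitz, and put*

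$$v(r):=\min_{b\in[0,1]}G(r,b).$$

*Outside a null set, $v$ agrees at each point with one of countably many $C^{1,1/3}$ functions.*

*Proof.* After adding a large multiple of $\operatorname{dist}(b,[0,1])$ to $\theta_1$, we have

$$v(r)=\min_{b\in[-1,2]}G(r,b),\qquad G(r,-1),\ G(r,2)\ge v(r)+1.$$

Let $L$ be a Lipschitz constant of $\theta_1$ and $\theta_2$. Write $\Delta_h^2v(r):=v(r+2h)-2v(r+h)+v(r)$ and $\varepsilon_j:=2^{-4j/3}$. For $q=1$ we first prove

$$\sum_{j\ge1}\int_{\mathbb R}\Big(\frac{|\Delta^2_{2^{-j}}v(r)|}{\varepsilon_j}-4\Big)_+dr\le c(L).\tag{7}$$

By mollification and Fatou's lemma, we may assume for this purpose that $\theta_1,\theta_2$ are smooth and that $G(r,-1),G(r,2)>v(r)+\frac12$.

*Step 1: counting wells.* Fix $\varepsilon=\varepsilon_j<\frac12$ and $\xi\in\mathbb R$, and put $v_\xi(r):=v(r)-\xi r$. Call a compact interval $J$ a *well* if $v_\xi\ge c_0+\varepsilon$ at both endpoints, where $c_0:=\min_Jv_\xi$. Let $\phi_j(t):=t/\sqrt\varepsilon$ for $0<t\le\sqrt\varepsilon$, and let $\phi_j(t):=0$ otherwise.

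For a well $J$, consider the Lipschitz function

$$u(b):=\min_{r\in J}\big(G(r,b)-\xi r\big),\qquad b\in[-1,2].$$

It attains its minimum $c_0$ at some $b_0\in(-1,2)$. There $u(b)\le c_0+o(|b-b_0|)$, since $G$ is smooth. Let $b_1\in(b_0,2)$ be the first point with $u(b_1)=c_0+\varepsilon$.

For $b\in[b_0,b_1)$, the minimum defining $u(b)$ is attained at an interior point $r$ of $J$. At this point $G_r(r,b)=\xi$, and $G_b(r,b)=u'(b)$ whenever $u'(b)$ exists. There are two cases.

- Suppose that $u'\le\sqrt\varepsilon$ almost everywhere on $(b_0,b_1)$. Then $\int_{b_0}^{b_1}\phi_j(u')\,db\ge\sqrt\varepsilon$.
- Suppose that $u'(b_2)>\sqrt\varepsilon$ for some $b_2\in(b_0,b_1)$. For every $\beta\in(0,\sqrt\varepsilon]$, the function $u(b)-\beta b$ attains its minimum over $[b_0,b_2]$ at an interior point. So $\nabla G$ takes the value $(\xi,\beta)$ in $\operatorname{int}J\times(-1,2)$. Note that $\int\phi_j(\beta)\,d\beta=\sqrt\varepsilon/2$.

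Hence the number of nonoverlapping wells is at most

$$\mathcal N_j(\xi):=\frac2{\sqrt{\varepsilon_j}}\Bigg(\int_{-1}^2\sum_{r:\,G_r(r,b)=\xi}\phi_j\big(G_b(r,b)\big)\,db+\int_{\mathbb R}\ \sum_{(r,b)\in\Sigma:\,\nabla G(r,b)=(\xi,\beta)}\phi_j(\beta)\,d\beta\Bigg),$$

where $\Sigma:=\mathbb R\times[-1,2]$. We have $\sum_j\phi_j\le(1-2^{-2/3})^{-1}<3$. The area formula, in one and in two variables, therefore gives

$$\sum_j\sqrt{\varepsilon_j}\int\mathcal N_j(\xi)\,d\xi\le6\int_\Sigma\big(|G_{rr}|+|\det D^2G|\big)\le6\,(12L+4\pi L^2).\tag{8}$$

For the last inequality, put $\Theta:=\theta_1+\theta_2$. Then $-D^2\Theta\preceq D^2G\preceq D^2\Theta$, so $|G_{rr}|\le\Theta_{rr}$ and $|\det D^2G|\le\det D^2\Theta$. The integral of $\Theta_{rr}$ along each horizontal line is at most $4L$. Since $\Theta$ is convex, the integral of $\det D^2\Theta$ is at most the area of the range of $\nabla\Theta$.

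*Step 2: second differences.* Put $h:=2^{-j}$ and $\delta(r):=\Delta_h^2v(r)$. Suppose that $|\delta(r)|\ge4\varepsilon$, and let $\xi$ be within $|\delta(r)|/(4h)$ of the secant slope of $v$ on $[r,r+2h]$.

If $\delta(r)>0$, then $[r,r+2h]$ is a well for $\xi$. If $\delta(r)<0$, it is a *peak*, meaning that the value of $v_\xi$ at the midpoint exceeds both endpoint values by at least $\varepsilon$. In either case $|\xi|\le2L$.

The interval between the midpoints of two nonoverlapping peaks is a well. Hence there are at most $\mathcal N_j(\xi)+1$ nonoverlapping peaks. For each $r_0\in[0,2h)$ it follows that

$$\sum_{r\in r_0+2h\mathbb Z,\ |\delta(r)|\ge4\varepsilon}\frac{|\delta(r)|}{2h}\le\int_{-2L}^{2L}\big(2\mathcal N_j(\xi)+1\big)\,d\xi.$$

Integrate over $r_0$, and use $h^2/\varepsilon=\sqrt\varepsilon$. The $j$th term of (7) is then at most

$$4\sqrt{\varepsilon_j}\Big(2\int\mathcal N_j(\xi)\,d\xi+4L\Big).$$

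Now (7) follows from (8).

*Step 3: extension.* Let $q$ be arbitrary. For $|e|\le1$, put

$$M(r,e):=\sup_{j\ge1}\varepsilon_j^{-1}\big|\Delta^2_{2^{-j}e}v(r)\big|.$$

Applying (7) to $(\tau,b)\mapsto G(r+\tau e,b)$ gives $\int_0^1M(r+\tau e,e)\,d\tau\le4+c(L)$. By Fubini's theorem, $M(r):=\int_{|e|\le1}M(r,e)\,de$ is locally integrable, and hence finite almost everywhere.

Let $v$ be differentiable at $r$, with first-order Taylor polynomial $P_r$. The quotients $a_j:=2^j\big(v(r+2^{-j}e)-v(r)\big)$ satisfy $a_{j-1}-a_j=2^{j-1}\Delta^2_{2^{-j}e}v(r)$. Summing these differences yields

$$|(v-P_r)(r+2^{-j}e)|\le2M(r,e)\,2^{-4j/3}\qquad(j\ge0).$$

So the mean of $|v-P_r|$ over the ball $B(r,\rho)$ is $O\big(M(r)\rho^{4/3}\big)$ for $0<\rho\le1$.

We conclude as in Calderón and Zygmund [5]. Let $r,r'$ be two such points with $M(r),M(r')\le M_0$ and $\rho:=|r-r'|\le\frac12$. The affine function $P_r-P_{r'}$ has mean absolute value $O(M_0\rho^{4/3})$ on $B(r,\rho)\subseteq B(r',2\rho)$. Therefore

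$$|v(r)-P_{r'}(r)|+\rho\,|\nabla v(r)-\nabla v(r')|=O(M_0\rho^{4/3}).$$

By Whitney's extension theorem [19, Chapter VI, Theorem 4], $v$ agrees with a $C^{1,1/3}$ function on every compact set of such points with diameter at most $\frac12$. Countably many of these sets, with $M_0\in\mathbb N$, cover almost all of $\mathbb R^q$. ■

**Theorem 5.2 (Regularity of the Front).** *The front of any problem $(P)$ is $C^2$-rectifiable if $n\le p$, and $C^{1,1/3}$-rectifiable if $n=p+1$.*

*Proof.* Put $q:=p-1$. We first claim that $\mathcal F\cap\Phi(O)$ is $C^2$-rectifiable whenever $\Phi$ is locally DC on an open set $O\subseteq\mathbb R^d$ with $d\le q$. If $d<q$, this set is null. If $d=q$, Theorem 2.3 lets us assume that $\Phi$ is $C^2$. The critical values of $\Pi\Phi$ form a null set, and near each regular point the image of $\Phi$ is a $C^2$ graph. This proves the claim.

By convexity, a point of $W\setminus K$ is weakly efficient on all of $\mathbb R^n$. Its value lies on the boundary of the convex set $f(\mathbb R^n)+\mathbb R^p_+$. This boundary is the graph of a convex function on $H$, so the claim applies to it.

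The set $W\cap K$ is covered by countably many DC hypersurfaces contained in $\overline S$. If $\operatorname{int}K\neq\emptyset$, these are pieces of $\partial K$; otherwise one hyperplane suffices. By Theorem 2.3, it remains to consider $\mathcal F\cap\Phi(O)$, where $O\subseteq\mathbb R^{n-1}$ is open, $\Phi$ is locally DC, and $\Phi(O)\subseteq\overline{f(S)}$. The claim settles the case $n\le p$.

Let $n=p+1$, so that $O\subseteq\mathbb R^{q+1}$. The points where $\Phi$ is not strictly differentiable lie on countably many DC hypersurfaces, to which the claim applies.

At any other point, let $\varrho$ be the rank of $D(\Pi\Phi)$. Choose $\varrho$ components of $\Pi\Phi$ with independent gradients, and complete them by linear functions to a map with invertible derivative. Near the point, this is a bi-Lipschitz change of coordinates whose inverse is locally DC. For each $\varrho$, countably many such charts suffice.

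Suppose that $\varrho<q$. In the chart,

$$\Pi\Phi(a,b)=(a,\Psi(a,b)),\qquad a\in\mathbb R^\varrho,\quad b\in\mathbb R^{q+1-\varrho},\quad\Psi(a,b)\in\mathbb R^{q-\varrho}.$$

At the points of rank $\varrho$ we have $D_b\Psi=0$. Since $2(q-\varrho)\ge q+1-\varrho$, Lemma 2.4 shows that, for each $a$, the corresponding values of $\Psi(a,\cdot)$ form a null set. The image of these points under $\Pi\Phi$ is an analytic set, hence measurable, and it is null by Fubini's theorem.

Suppose that $\varrho=q$. On a small closed box in the chart,

$$\Phi(r,b)=r+G(r,b)\mathbf 1,\qquad r\in H,\quad b\in\mathbb R,$$

where $G$ extends to a difference of Lipschitz convex functions on $H\times\mathbb R$. No value of $\Phi$ is strictly less than a point of $\mathcal F$. So the points of $\mathcal F$ in the image of the box lie on the graph of $r\mapsto\min_bG(r,b)$, the minimum being taken over the box. Lemma 5.1 completes the proof. ■

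We finish by showing that Theorem 5.2 is sharp. For $a>0$, let

$$\psi_a(r):=\frac a\pi\,\Big|\sin\frac{\pi r}a\Big|.$$

This is a $1$-Lipschitz increasing function of $\operatorname{dist}(r,a\mathbb Z)$, and $\psi_a''\ge-\pi/a$ in the sense of distributions.

**Lemma 5.3.** *Let $\omega$ be a modulus, and put $\eta_0:=1/p$ and $\ell_0:=1$. For $j\ge1$, let $B_j\ge3$ be integers, and let $\eta_j,\ell_j>0$ satisfy*

$$\eta_j\le\eta_{j-1}/5,\qquad\omega(\ell_j)+\ell_j/\ell_{j-1}\le\eta_j/j.\tag{9}$$

*Put $v_j(r):=\eta_j\,\psi_{B_j\ell_j}\big(\operatorname{dist}(r,\ell_j\mathbb Z)\big)$. Then $v:=\sum_{j\ge1}v_j$ is nonnegative and $\frac1{4p}$-Lipschitz, and it agrees with any $C^{1,\omega}$ function only on a null set.*

*Proof.* The first assertions are clear. The kinks of $v_j$ lie in $\frac12\ell_j\mathbb Z$. We have $v_j'\ge\eta_j/2$ on the first half of each period and $v_j'\le-\eta_j/2$ on the second half. Between kinks, $|v_j''|\le\pi\eta_j/(3\ell_j)$.

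Suppose that $v$ agrees with a $C^{1,\omega}$ function $u$ on a bounded measurable set $X$ of positive measure. After removing a null set, $X$ contains no kinks and $u'=\sum_iv_i'$ on $X$.

The measure of $X\cap(X-\ell_j/2)$ tends to that of $X$. The set of $r\in X$ for which $[r,r+\ell_j/2]$ contains a kink of some $v_i$ with $i<j$ has measure $O(\ell_j/\ell_{j-1})\to0$. So for large $j$ there are points $r$ and $r+\ell_j/2$ in $X$ with no such kink between them.

Between these two points, $v_j'$ changes by at least $\eta_j$. The later terms change by at most $\eta_j/2$ in total, and the earlier terms by at most $\ell_j/\ell_{j-1}\le\eta_j/j$. Hence

$$\eta_j/2-\eta_j/j\le O\big(\omega(\ell_j)\big)=O(\eta_j/j),$$

which is impossible for large $j$. ■

Fix a unit vector $\bar e\in H$, and let $\Gamma_v$ be the graph of $r\mapsto v(\langle r,\bar e\rangle)$ on $H$. By Lemma 5.3 and Fubini's theorem, $\Gamma_v$ meets every $C^{1,\omega}$ graph in an $\mathcal H^{p-1}$-null set. In particular, it is not $C^{1,\omega}$-rectifiable.

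**Example 5.4 (The Exponent $1/3$ Is Optimal).** Let $\omega(h)=o(h^{1/3})$. We realize such a set $\Gamma_v$ by a level-compact problem with $n=p+1$ that satisfies CDQ and PP on $W$.

Put $\nu_0:=1$, and define inductively

$$\ell_j:=B_j^{-3/2},\qquad\nu_j:=6\nu_{j-1}B_j,\qquad\eta_j:=2^{-j}\nu_{j-1}^{-2}\,\ell_j^{1/3}.$$

Since $\omega(h)=o(h^{1/3})$, each $B_j$ can be taken so large that (9) holds.

Choose a smooth function $\sigma$ with $\sigma(t+1)=\sigma(t)+1$ and $\sigma=0$ on $[-\frac13,\frac13]$. Choose a smooth $1$-periodic function $\beta\ge0$ with $\beta=0$ on $[-\frac16,\frac16]$ and $\beta=1$ on $[\frac13,\frac23]$. Define

$$G_j(r,b):=\eta_j\Big[\psi_{B_j\ell_j}\big(r-\ell_j\sigma(\nu_jb)\big)+\ell_j\beta(\nu_jb)\Big],\qquad G(r,b):=(|b|-1)_+^2+\sum_{j\ge1}G_j(r,b).$$

We claim that $\min_bG(r,b)=v(r)$. For every $b$, either $\sigma(\nu_jb)$ is an integer or $\beta(\nu_jb)=1$. In both cases $G_j(r,b)\ge v_j(r)$. Equality holds on the intervals $\{|\nu_jb-k|\le\frac16\}$ for all integers $k$ in a suitable residue class modulo $B_j$, depending on $r$. Each interval of this form at stage $j-1$ contains $B_j$ consecutive ones at stage $j$. A nested sequence of them, starting from $[-\frac16,\frac16]$, yields a point $b$ with equality for all $j$. This proves the claim.

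By the chain rule, applied to mollifications of $\psi_{B_j\ell_j}$, the function $G_j+c_j|\cdot|^2$ is convex for some

$$c_j=O\Big(\eta_j\Big[\frac{(1+\ell_j\nu_j)^2}{B_j\ell_j}+\ell_j\nu_j^2\Big]\Big)=O\big(\eta_j\nu_{j-1}^2B_j^{1/2}\big)=O(2^{-j}).$$

So $G$ is weakly convex. It is also nonnegative, coercive in $b$, and $\frac1{4p}$-Lipschitz in $r$. Consequently,

$$\Phi(r,b):=r+G(\langle r,\bar e\rangle,b)\,\mathbf 1,\qquad(r,b)\in H\times\mathbb R,$$

generates $\Gamma_v$. It satisfies (6) with the directions $(e_k-\mathbf 1/p,0)$. Lemma 4.1 with $d=p$ gives the required problem.

**Example 5.5 (No Modulus for $n\ge p+2$).** Let $\omega$ be any modulus. Take $\eta_j:=5^{-j}/p$ and $B_j:=3$, and choose $\ell_j$ so small that (9) holds.

The set $\{(v(r)+r,\ v(r)-r)\mid r\in\mathbb R\}$ is admissible in $\mathbb R^2$. By Lemma 4.2, it is generated by a $C^2$ map $(V+\rho,V-\rho)$ on $\mathbb R^3$. Thus $V\ge v(\rho)$, and the map $(\rho,V)$ takes every value $(r,v(r))$. It follows that

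$$\Phi(w,r'):=\rho(w)\bar e+r'+V(w)\mathbf 1,\qquad w\in\mathbb R^3,\quad r'\in H\cap\bar e^{\perp},$$

is a $C^2$ map of $p+1$ variables that generates $\Gamma_v$. By Lemma 4.1, for every $n\ge p+2$ there is a level-compact problem with $C^2$ data, satisfying CCQ and PP on $W$, whose front is not $C^{1,\omega}$-rectifiable. We do not claim CDQ for this example.
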